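# A Sharp Entropy Threshold for Debiasing Moments of Conditional Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators are commonly root-$n$ consistent once every nuisance function can be learned faster than $n^{-1/4}$. We show that this rule can fail for all estimators when the nuisance is a conditional distribution, and we find the entropy condition that replaces it. The target is the mean of a bounded, smooth function of conditional ranks. Outcomes lie in the unit interval. The conditional CDFs and their representers have Hölder smoothness $a\ge1$ in the outcome, where $a=1$ means bounded conditional densities. At each threshold they belong to a known class of functions of the covariates with sup-norm entropy $O(\epsilon^{-p})$.

We construct first steps with $L^2$ error $O(n^{-1/(2+p)})$ for which the locally robust estimator of Escanciano and Gazzei has risk $O(n^{-1/2}+n^{-(2a-1)/(2a-1+ap)})$. For the conditional rank-rank slope, and for a doubly robust control-function moment, we give a class on which no estimator does better. The same rate, with $n/\log n$ in the second term, is minimax for functions approximable by regression trees in polynomially many binary covariates. For these two targets, entropy therefore guarantees root-$n$ estimation exactly when $p\le 2-1/a$. With bounded densities, this boundary corresponds to a first-step rate of $n^{-1/3}$.

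## 1. Introduction

Conditional ranks enter measures of intergenerational mobility (Chernozhukov et al., 2024; Wang, Feng, and Wang, 2026) and control functions for endogenous regressors (Imbens and Newey, 2009). Computing them requires an estimate of a conditional cumulative distribution function (CCDF). Escanciano and Gazzei (2026), henceforth EG, derive locally robust moments for such problems. Their correction uses a second nuisance function, the representer $\alpha$, alongside the CCDF $\gamma$.

EG establish root-$n$ inference under a high-level condition on the interaction remainder

$$
\Delta(x)=-\int(\widehat\alpha-\alpha)(y,x)\,(\widehat\gamma-\gamma)(dy,x).
$$

They point out that $L^2$ errors of the two factors do not control this integral. Their sufficient conditions involve total variation, conditional densities, or a differentiated representer, and they leave primitive conditions for specific learners open. This raises the question of whether the extra requirement belongs to their estimator or to the statistical problem.

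For regression nuisances, the remainder is bounded by products of $L^2$ errors (Chernozhukov et al., 2018). Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025) prove that such bounds are optimal when only those errors are known. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) sharpen the theory for partially linear models by considering the worst function class with given approximation and estimation budgets. Our criterion is similar to theirs. Lower bounds under sparsity appear in Cai and Guo (2017) and Bradic et al. (2019). Under Hölder smoothness, even slower first steps can suffice (Robins et al., 2009; Newey and Robins, 2018; McClean et al., 2024). In all these settings, nuisance errors of order $o(n^{-1/4})$ are enough for root-$n$ estimation.

A regression in a class with entropy $\epsilon^{-p}$ can be learned at rate $n^{-1/(2+p)}$ (Yang and Barron, 1999), so the usual requirement is $p<2$. We prove that for moments of conditional ranks the boundary is $p=2-1/a$, where $a$ is the smoothness in the outcome. To our knowledge, this is the first sharp entropy condition for these targets.

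There are four contributions. First, we prove a minimax lower bound for the rank-rank slope and for an exactly doubly robust moment. It holds for a known function class, a known covariate distribution, and conditional densities between $1/2$ and $3/2$.

Second, we show that the obstruction also occurs at a single distribution that does not change with $n$. This is the asymptotic framework of EG.

Third, we construct first steps for which the EG estimator attains the bound. They estimate local differences across outcome thresholds and exploit the small variance of those differences. This gives primitive conditions for inference under any covariate distribution.

Fourth, we show that some restriction on the outcome is necessary. Without a density bound, the risk can decay as slowly as a power of $\log n$, however small $p$ is.

For a numerical illustration, take $a=1$ and $p=3/2$. Every CCDF and representer is estimable at rate $n^{-2/7}$, so every product of their errors is $O_P(n^{-4/7})$. Yet the minimax rate for the rank-rank slope on our class is $n^{-2/5}$.

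Section 2 gives the setting and examples. Section 3 states the lower bounds, Section 4 constructs the first steps, and Section 5 gives the matching asymptotic theory. Proofs are in the Appendix.

## 2. Setting and Motivating Examples

We observe $n\ge3$ independent copies of $W\sim P$. The vector $W$ contains covariates $X$, with values in a standard Borel space $\mathcal X$, and outcomes $Y_1,\dots,Y_S\in(0,1]$. Put

$$
\gamma_s(y,x)=P(Y_s\le y\mid X=x),\qquad V_s=\gamma_s(Y_s,X),\qquad V=(V_1,\dots,V_S).
$$

The target is

$$
\theta(P)=\mathbb E[\varrho(W,V)].
$$

The known measurable function $\varrho(w,v)$ is twice continuously differentiable in $v\in[0,1]^S$. Its values and its first and second partial derivatives in $v$ are bounded in absolute value by one.

The representers and the corrected score of EG are

$$
\alpha_s(y,x)=\mathbb E[\partial_s\varrho(W,V)\,\mathbf 1\{y\le Y_s\}\mid X=x],
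$$

$$
q(W)=\varrho(W,V)+\sum_{s=1}^S\Big\{\alpha_s(Y_s,X)-\int\alpha_s(y,X)\,\gamma_s(dy,X)\Big\}.\tag{1}
$$

The oracle score is $\psi_0=q-\theta$.

Write $Pf=\int f\,dP$ and $\|f\|_2^2=Pf^2$, holding fitted functions fixed. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $[0,1]$. For $a\ge1$ and $\nu=\lceil a\rceil$, let $\|g\|_{C^a}$ be the maximum of the sup norms of $g,\dots,g^{(\nu-1)}$ and the Hölder constant of $g^{(\nu-1)}$ with exponent $a-\nu+1$.

**Assumption 1 (Outcome smoothness).** For fixed $a\ge1$ and $L\ge2$, and all $s$ and $x$,

$$
\|\gamma_s(\cdot,x)\|_{C^a}\le L,\qquad \|\alpha_s(\cdot,x)\|_{C^a}\le L.
$$

For $a=1$, this says only that each $Y_s$ has a conditional density bounded by $L$. The reason is that increments of $\alpha_s$ are bounded by those of $\gamma_s$.

**Assumption 2 (Complexity in the covariates).** For all $s$ and $y$, the functions $\gamma_s(y,\cdot)$ and $\alpha_s(y,\cdot)$ belong to a known class $\mathcal F$ of measurable maps $\mathcal X\to[-1,1]$. For fixed $p>0$ and some $1\le A\le n$, its covering numbers satisfy

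$$
\log N(\epsilon,\mathcal F,\|\cdot\|_\infty)\le A\epsilon^{-p},\qquad 1/n\le\epsilon\le1.\tag{2}
$$

Both $\mathcal F$ and $A$ may depend on $n$. When neither does, we call $\mathcal F$ a *fixed class of exponent $p$*.

Let $\mathcal P(\mathcal F)$ contain all laws satisfying the two assumptions, with no restriction on the law of $X$. Define the minimax risk

$$
R_n(\mathcal F)=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P(\mathcal F)}\mathbb E|\widehat\theta-\theta(P)|.
$$

Two rates appear throughout:

$$
\varepsilon_n=(A/n)^{1/(2+p)},\qquad r_n=(A/n)^{(2a-1)/(2a-1+ap)}.
$$

They satisfy $1/n\le\varepsilon_n^2\le r_n\le1$.

The first two examples are targets, and the last two are function classes.

**Example 1 (Conditional rank-rank regression).** Let $Y_1$ and $Y_2$ be child and parental outcomes, and take $\varrho(w,v)=v_1v_2$. The slope of one conditional rank on the other is $12\theta-3$.

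**Example 2 (Control functions).** Let $S=1$, let $Y_1$ be an endogenous regressor, and let $X$ be an instrument. For a response $Y_2\in[0,1]$, take $\varrho(W,v)=Y_2v$. This moment is affine in the control, so its corrected version is exactly doubly robust (EG, Section 5.2).

**Example 3 (One relevant covariate at each threshold).** On $\mathcal X=\{-1,1\}^{\mathbb N}$, define

$$
\mathcal F^{\rm one}_p=\big\{x\mapsto c+tx_i:\ i\ge1,\ |c|+|t|\le1,\ |t|\le(1+\log i)^{-1/p}\big\}.
$$

If $1+\log i>(2/\epsilon)^p$, the function is within $\epsilon/2$ of a constant. Discretizing $(c,t)$ for the remaining indices gives entropy at most $(2/\epsilon)^p+2\log(C/\epsilon)$. Thus this is a fixed class of exponent $p$.

**Example 4 (Regression trees).** Let $\mathcal X=\{-1,1\}^d$, where $n^\zeta\le d\le n^{1/\zeta}$ for a fixed $\zeta\in(0,1]$. The class $\mathcal F_p^{\rm tree}$ contains each $f:\mathcal X\to[-1,1]$ such that, for every $K\ge1$, some decision tree with at most $K$ leaves is uniformly within $K^{-1/p}$ of $f$.

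There are at most $(4d)^K$ choices of shape and split variables. Taking $K=\lceil(2/\epsilon)^p\rceil$ and discretizing the leaf values gives (2) with $A=C\log n$.

## 3. Lower Bounds

### 3.1 Perturbations within outcome intervals

Let $\mathcal I$ be a finite or countable family of disjoint subintervals of $(0,1]$, called *slots*. For $I\in\mathcal I$, let $t_I$ be the increasing affine map taking its endpoints to $0$ and $1$. Let $T_I:\mathcal X\to\{-1,1\}$ be measurable. Given a smooth function $B$ with compact support in $(0,1)$, consider the following conditional density of $(Y_1,Y_2)$:

$$
f(u,v\mid x)=1+\sum_{I\in\mathcal I}|I|^{a-1}T_I(x)\big\{B''(t_I(u))+(2v-1)B'(t_I(u))\big\}.\tag{3}
$$

**Lemma 1 (Perturbed laws).** *For each $\tau\in(0,1/2]$ there are such a function $B$ and a constant $\kappa>0$, depending only on $(a,\tau)$, with the following properties in Examples 1 and 2.*

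1. *Formula (3) defines a density with values in $[1/2,3/2]$, and Assumption 1 holds.*
2. *Each of $\gamma_s(y,\cdot)$ and $\alpha_s(y,\cdot)$ takes values in $[0,1]$. It is either constant or of the form $c+tT_I$ for a single slot $I$, with $|t|\le\tau|I|^a$.*
3. *The target is $\theta=1/4+\kappa\sum_{I\in\mathcal I}|I|^{2a}$.*

Every slot moves the target in the same direction, whichever function $T_I$ it uses. These functions can be hidden by choosing them at random.

Let $X$ have independent uniform signs as coordinates. For a power of two $k$, divide $\mathcal X$ into $k$ cells according to the first $\log_2k$ coordinates. Let $\chi_1,\dots,\chi_M$ be products over distinct finite sets of the remaining coordinates.

**Lemma 2 (Hidden perturbations).** *Start from a law $P$ of the form (3), with $B$ from Lemma 1. Add at most $m$ disjoint slots of length $1/m$ outside its existing slots. Independently for each new slot and each cell, let $T_I$ equal a uniformly chosen $\chi_i$ on that cell. The resulting mixture $Q$ of $n$-sample laws satisfies*

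$$
1+\chi^2(Q,P^n)\le\exp\Big\{\frac{mk}{M}\exp\Big(\frac{n\,m^{1-2a}}{k}\Big)\Big\}.\tag{4}
$$

These lemmas explain the rate. A slot of length $\ell$ receives about $n\ell$ observations, and its density changes by about $\ell^{a-1}$. The information about $T_I$ is therefore of order $n\ell^{2a-1}$. At amplitude $\ell^a$, the class allows entropy $A\ell^{-ap}$, and each slot can use this allowance separately. Equating the two quantities gives $\ell^{2a-1}=r_n$, which is the order of the total change in $\theta$ from $1/\ell$ slots.

### 3.2 Minimax and fixed-law bounds

**Theorem 1 (Minimax lower bound).** *Consider the target in Example 1 or 2 and the class in Example 3 or 4. There is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\sup_{P\in\mathcal P(\mathcal F)}P^n\big(|\widehat\theta-\theta(P)|\ge c\,r_n\big)\ge\frac12,
$$

*and $R_n(\mathcal F)\ge c(n^{-1/2}+r_n)$ for all large $n$. Both conclusions remain true if $X$ is known to be uniform and the conditional density lies in $[1/2,3/2]$.*

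The unfavorable laws in Theorem 1 change with $n$. The next result removes this feature.

**Theorem 2 (Failure at a fixed law).** *Consider the target in Example 1 or 2 and the class $\mathcal F^{\rm one}_p$. For every sequence of estimators $\widehat\theta_n$ and every positive sequence $t_n=o(r_n)$, there is one $P\in\mathcal P(\mathcal F_p^{\rm one})$ such that*

$$
\limsup_{n\to\infty}P^n\big(|\widehat\theta_n-\theta(P)|>t_n\big)\ge\frac12.
$$

*In particular, if $p>2-1/a$, no estimator is root-$n$ consistent at every law in this model.*

### 3.3 The role of the density bound

The score (1) is defined without conditional densities. However, entropy alone then gives no polynomial rate.

**Proposition 1 (No density bound).** *In Example 1 or 2, replace Assumption 1 by continuity of each $\gamma_s(\cdot,x)$. For every $p>0$, there is a fixed class of exponent $p$ whose minimax risk is at least $c(\log n)^{-1/p}$ for some $c>0$ and all large $n$.*

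## 4. Estimation of the Conditional Distribution and the Representer

We return to a general $\varrho$ and a general class $\mathcal F$. In this section and the next, constants in upper bounds depend only on $(S,a,p,L)$.

### 4.1 A norm for the interaction remainder

Set

$$
\mathcal N_j=\{i/(\nu2^j):0\le i\le\nu2^j\},\qquad \mathcal N_{-1}=\varnothing,\qquad \mathcal Z_j=\mathcal N_j\setminus\mathcal N_{j-1}.
$$

Let $\Pi_jg$ be the continuous function that agrees with $g$ on $\mathcal N_j$ and is a polynomial of degree at most $\nu$ on each dyadic interval of length $2^{-j}$. Put $\Pi_{-1}=0$. For $z\in\mathcal Z_j$, define

$$
c_{jz}(g)=g(z)-\Pi_{j-1}g(z),\qquad \varphi_{jz}=\Pi_j\mathbf 1_{\{z\}}.
$$

Then $\Pi_jg-\Pi_{j-1}g=\sum_zc_{jz}(g)\varphi_{jz}$. For $a=1$, this is the Faber–Schauder expansion. Define

$$
b_j(g)^2=\sum_{z\in\mathcal Z_j}c_{jz}(g)^2,\qquad |g|_*^2=\sum_{j\ge0}b_j(g)^2.
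$$

**Lemma 3 (Interaction bound).** *For Lipschitz functions $e$ and $h$ on $[0,1]$,*

$$
\Big|\int_0^1e\,dh\Big|\le C|e|_*|h|_*.
$$

This is a version of the classical inequality that places half a derivative on each factor. The idea goes back to Young (1936), and Gubinelli, Imkeller, and Perkowski (2016) develop it through Schauder expansions. By comparison, the bounds in Section 7.4 of EG place a full outcome derivative on one factor. Our task is to estimate both nuisances accurately in $|\cdot|_*$.

### 4.2 Regression of local differences

Each coefficient has the form

$$
c_{jz}(g)=\sum_{i=1}^{\nu+2}w_i\,g(y_i),\qquad \sum_i|w_i|\le C,\tag{5}
$$

with known weights and points. There is also a known $C_0=C_0(a,L)$ such that $|c_{jz}(g)|\le C_02^{-j}$ whenever $|g|\le1$ and $g$ is $L$-Lipschitz.

Let $\ell=(A/n)^{1/(2a-1+ap)}$, and let $J$ be the largest integer with $2^{-J}\ge\ell$. For $0\le j\le J$, put

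$$
\epsilon_j=(2^{-j}A/n)^{1/(2+p)}.
$$

Then $1/n\le\ell^a\le\epsilon_j\le1$, so (2) supplies an $\epsilon_j$-net of $\mathcal F$. Let $\mathcal G_{jz}$ consist of the functions $\sum_iw_if_i$, with the weights in (5) and each $f_i$ in this net, truncated to $[-C_02^{-j},C_02^{-j}]$.

Given observations of $X$ and of a function $G(\cdot)$ of the threshold, define the *multiscale fit*

$$
\widehat g(y,x)=\sum_{j=0}^J\sum_{z\in\mathcal Z_j}\widehat c_{jz}(x)\varphi_{jz}(y),
\qquad
\widehat c_{jz}\in\arg\min_{f\in\mathcal G_{jz}}\sum_i\{c_{jz}(G_i)-f(X_i)\}^2.
$$

Ties are broken in a fixed order.

**Algorithm 1.** Divide the sample into three folds whose sizes differ by at most one.

1. On the first fold, compute the multiscale fit for $G(y)=\mathbf 1\{Y_s\le y\}$. For each $x$, project it onto the set of $L$-Lipschitz CDFs with values $0$ at $0$ and $1$ at $1$, using the squared norm
$$
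\varepsilon_n^{-2}\|g\|_{L^2}^2+r_n^{-1}|g|_*^2.\tag{6}
$$
Call the result $\widehat\gamma_s$, and put $\widehat V_s=\widehat\gamma_s(Y_s,X)$.
2. On the second fold, let $\widehat\alpha_s$ be the multiscale fit for $G(y)=\partial_s\varrho(W,\widehat V)\mathbf 1\{y\le Y_s\}$.
3. On the third fold, evaluate (1) with these estimates to obtain scores $\widehat q_i$.

Rotate the folds cyclically. Let $\widehat\theta$ and $\widehat\sigma^2$ be the mean and empirical variance of the $n$ scores.

This is the cross-fitted estimator of EG with a particular choice of first steps. At level $j$, the response $c_{jz}(G)$ is nonzero with conditional probability $O(2^{-j})$. Finer differences can therefore be fitted over larger nets and estimated more accurately.

Write $h_s=\widehat\gamma_s-\gamma_s$, $e_s=\widehat\alpha_s-\alpha_s$, and $\Delta_s(x)=-\int e_s(y,x)h_s(dy,x)$.

**Proposition 2 (First-step rates).** *Under Assumptions 1 and 2, for each $s$ and each rotation,*

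$$
\mathbb E\big[\|h_s\|_2^2+\|e_s\|_2^2\big]\le C\varepsilon_n^2,
\qquad
\mathbb E\,P\big[|h_s(\cdot,X)|_*^2+|e_s(\cdot,X)|_*^2\big]\le Cr_n.
$$

*Moreover, $\mathbb E\,P|\Delta_s|+\mathbb E\,P\Delta_s^2\le Cr_n$.*

## 5. Asymptotic Theory

### 5.1 Asymptotic linearity and the sharp threshold

**Theorem 3 (Upper bound).** *Uniformly over the laws satisfying Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\mathbb E\Big|\widehat\theta-\theta-\frac1n\sum_{i=1}^n\psi_0(W_i)\Big|\le Cr_n,
\qquad
\mathbb E|\widehat\sigma^2-P\psi_0^2|\le Cr_n^{1/2}.
$$

*Hence $R_n(\mathcal F)\le C(n^{-1/2}+r_n)$. If $r_n=o(n^{-1/2})$ and $P\psi_0^2$ is bounded away from zero, then $\sqrt n(\widehat\theta-\theta)/\widehat\sigma\rightsquigarrow N(0,1)$.*

Combining Theorems 1 and 3 with Proposition 2 gives the main conclusion.

**Corollary 1 (Sharp threshold).** *For the targets in Examples 1 and 2,*

$$
R_n(\mathcal F_p^{\rm one})\asymp n^{-1/2}+n^{-\frac{2a-1}{2a-1+ap}},
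\qquad
R_n(\mathcal F_p^{\rm tree})\asymp n^{-1/2}+\Big(\frac{\log n}{n}\Big)^{\frac{2a-1}{2a-1+ap}}.
$$

*Thus $R_n(\mathcal F)=O(n^{-1/2})$ holds for every fixed class of exponent $p$ if and only if $p\le2-1/a$.*

*If $2-1/a<p<2$, then on both displayed classes all CCDFs and representers can be estimated uniformly with root mean squared error $o(n^{-1/4})$, while $\sqrt n\,R_n(\mathcal F)\to\infty$.*

For fixed classes, the boundary can be read in terms of $\varepsilon_n$.

| Outcome smoothness | Critical exponent $p$ | Corresponding $\varepsilon_n$ |
|---|---|---|
| Bounded density ($a=1$) | $1$ | $n^{-1/3}$ |
| $a=2$ | $3/2$ | $n^{-2/7}$ |
| General $a\ge1$ | $2-1/a$ | $n^{-a/(4a-1)}$ |

No finite amount of outcome smoothness restores the value $n^{-1/4}$.

**Remark 1 (The choice of first steps matters).** The table concerns the complexity of the class. It does not say that arbitrary first steps with these rates will work.

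In Example 1, let $Y_1,Y_2$ be independent uniforms, independent of $X$. Use as first steps the nuisances of (3) with $a=1$, with $m$ equal slots covering $(0,1]$, and with $T_I\equiv1$. All their errors are uniformly $O(1/m)$. Formula (7) below gives $h_2=0$ and $\Delta_1=-\kappa/m$, so the corrected score has bias $-\kappa/m$.

### 5.2 Applications

**Example 1—continued.** For a fixed class with $p<2$, Proposition 2 verifies parts (i), (ii), and (v) of Assumption ACRR1 in EG. These are mean-square consistency, the product rate for the two CCDFs, and mean-square convergence of the interaction. If $p<2-1/a$, it also verifies the root-$n$ interaction condition in part (iii).

For $2-1/a<p<2$, Theorem 2 shows that part (iii) cannot be dropped or replaced by a root-$n$ condition on products of $L^2$ errors of $\widehat\gamma_s$ and $\widehat\alpha_s$. Since that theorem covers every estimator, double cross-fitting and higher-order corrections cannot remove the obstruction.

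**Example 2—continued.** The nonlinear remainder is identically zero for this moment, and the same lower bounds hold. Exact double robustness therefore does not ensure root-$n$ estimability when both nuisances can be learned faster than $n^{-1/4}$.

## 6. Conclusions

The interaction remainder identified by EG reflects a limit of the statistical problem. For conditional rank-rank regression, it moves the worst-case entropy boundary from $2$ to $2-1/a$. Their locally robust moment reaches this boundary when its first steps estimate local differences across thresholds.

The lower bounds concern the stated targets and classes. A class with further structure may allow faster rates. The upper bound uses known complexity and smoothness parameters and searches over finite nets, so it makes no claim of computational efficiency. We do not treat different classes for the CCDF and the representer, or conditional quantile functionals.

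## Appendix A. Proofs of the Lower Bounds

**Proof of Lemma 1.** Choose a nonzero $B\in C_c^\infty(0,1)$ with $\int B=0$. Scale it so that its derivatives of orders $0,\dots,\nu+1$ are bounded by $\tau/4$. The slots are disjoint, so $|f-1|\le\tau/2$. Since $\int B'=\int B''=0$, formula (3) defines a density, and $Y_2$ is uniform given $X$. In particular $V_2=Y_2$, so the two examples have the same $\theta$ and $\alpha_1$.

Using $\int_0^1v(2v-1)\,dv=1/6$, direct integration gives

$$
\begin{aligned}
\gamma_1(u,x)&=u+\sum_I|I|^aT_I(x)B'(t_I(u)),\qquad \gamma_2(v,x)=v,\\
\alpha_1(u,x)&=\frac{1-u}2-\sum_I|I|^aT_I(x)\Big\{\frac{B'(t_I(u))}2+\frac{B(t_I(u))}6\Big\}.
\end{aligned}\tag{7}
$$

Because $\int B=0$, we have $\int_IuB'(t_I(u))\,du=0$. Together with $T_I^2=1$, this yields

$$
D:=\sum_I|I|^{a-1}T_I(x)\int_I\gamma_1(u,x)B'(t_I(u))\,du=\|B'\|_{L^2}^2\sum_I|I|^{2a}.
$$

Since $\int\gamma_1\,d\gamma_1=1/2$, it follows that

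$$
\alpha_2(v,x)=\frac{1-v}2+v(1-v)D,\qquad \theta=\int_0^1\alpha_2(v,x)\,dv=\frac14+\frac D6.
$$

This proves parts 2 and 3, with $\kappa=\|B'\|_{L^2}^2/6$. The nuisances take values in $[0,1]$ because they are conditional means of variables in $[0,1]$.

It remains to check smoothness. For $i\in\{0,1\}$, scaling shows that $|I|^aB^{(i)}\circ t_I$ has $C^a$ norm at most $\tau/2$. Two points meet at most two supports, so any signed sum over slots has norm at most $\tau$. For infinitely many slots, the sum and its first $\nu-1$ derivatives converge uniformly, because $|I|\to0$ and $a>\nu-1$. Finally, $D\le\tau^2/16$. All four nuisances therefore have $C^a$ norm at most $2\le L$. ∎

**Proof of Lemma 2.** We use the second-moment method for mixtures (Ingster and Suslina, 2003). Let $f$ be the conditional density under $P$, and let $f_T,f_{T'}$ be two independent draws of the perturbed density.

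The differences $f_T-f$ and $f_{T'}-f$ integrate to zero. They are supported on the new slots, where $f=1$. Hence

$$
\int\frac{f_Tf_{T'}}f\,du\,dv\,dP_X=1+\kappa'm^{1-2a}\sum_{I\text{ new}}P[T_IT_I'],
$$

where $\kappa'=\|B''\|_{L^2}^2+\|B'\|_{L^2}^2/3\le1$.

The $\chi_i$ are orthonormal conditionally on each cell. The last sum is therefore $H/k$, where $H$ counts the slot–cell pairs on which the two draws choose the same index. This count is binomial, with at most $mk$ trials and success probability $1/M$. Thus

$$
1+\chi^2(Q,P^n)\le\mathbb E\exp(nm^{1-2a}H/k)\le\Big(1+\frac{\exp(nm^{1-2a}/k)}M\Big)^{mk},
$$

which implies (4). ∎

**Proof of Theorem 1.** Let $P_0$ have uniform $X$ and no slots, so that $\theta(P_0)=1/4$. Apply Lemma 2 with $m$ slots covering $(0,1]$. Every law in the mixture has $\theta=1/4+\kappa m^{1-2a}$. We choose the parameters so that these laws belong to the model and $\chi^2(Q,P_0^n)\to0$.

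*The class $\mathcal F_p^{\rm one}$.* Let $m$ be the smallest power of two with $m^{2a-1+ap}\ge4n$. Take

$$
\tau=1/2,\qquad k=1,\qquad M=\lfloor\exp(m^{ap}-1)\rfloor,\qquad \chi_i(x)=x_i.
$$

For $i\le M$, we have $m^{-a}\le(1+\log i)^{-1/p}$. Lemma 1 therefore gives membership in the model. The exponent in (4) is at most $m\exp(m^{ap}/4)/M$, which tends to zero.

*The class $\mathcal F_p^{\rm tree}$.* Take $m=\lceil(n/\log n)^{1/(2a-1+ap)}\rceil$, and let $k$ be the power of two in $[m^{ap},2m^{ap})$. Then

$$
nm^{1-2a}/k\le\log n,\qquad mk\le2m^{1+ap}=O(n).
$$

Put $j_0=\lceil4/\zeta\rceil$. Let the $\chi_i$ be all products of $j_0$ distinct coordinates outside the first $\log_2k$. For large $n$, there are $M\ge n^3$ such products. The exponent in (4) is thus $O(1/n)$.

To check membership, set $\tau=\min\{1/2,2^{-(j_0+1)/p}\}$. Each function $c+tT_I$ is a tree with $2^{j_0}k$ leaves, so its approximation error is zero for $K\ge2^{j_0}k$. For smaller $K$, the constant $c$ has error at most

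$$
\tau m^{-a}\le(2^{j_0}k)^{-1/p}\le K^{-1/p}.
$$

*Reduction to testing.* In both cases $m^{1-2a}\asymp r_n$. An estimate cannot be at distance less than $\kappa m^{1-2a}/2$ from both values of $\theta$. The probabilities of an error at least this large under $P_0^n$ and $Q$ therefore sum to at least $1-\operatorname{TV}(P_0^n,Q)=1-o(1)$. This proves the first claim and the risk bound of order $r_n$.

For the term $n^{-1/2}$, compare $P_0$ with the conditional density $1+t(2u-1)(2v-1)$, where $t=1/(2\sqrt n)$. Its nuisances are $\gamma_s(y,x)=y$ and $\alpha_s(y,x)=(1-y)/2+ty(1-y)/6$, so it belongs to both models. Its target is $1/4+t/36$. The $n$-sample chi-square divergence is $(1+t^2/9)^n-1\le e^{1/36}-1$. The same testing argument completes the proof. ∎

**Proof of Theorem 2.** Let $m(n)$ and $M(n)$ be the choices made above for $\mathcal F_p^{\rm one}$. Since $t_n=o(r_n)$, we can choose $n_1<n_2<\cdots$ such that $m_l=m(n_l)$ satisfies

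$$
m_l\ge2^l,\qquad \kappa2^{-l-1}m_l^{1-2a}>t_{n_l}.
$$

Draw a random law of the form (3) by making the following choice independently for each $l\ge1$. With probability $1/2$, put no slots in $(2^{-l},2^{1-l}]$. Otherwise, divide this interval into slots of length $1/m_l$, and choose each $T_I$ independently and uniformly from $x_1,\dots,x_{M(n_l)}$.

By Lemma 1, every resulting law belongs to $\mathcal P(\mathcal F_p^{\rm one})$. Including the slots in interval $l$ increases $\theta$ by $\kappa2^{-l}m_l^{1-2a}$.

Let $\pi_l(P)=P^{n_l}(|\widehat\theta_{n_l}-\theta(P)|>t_{n_l})$. Condition on the choices in all intervals other than $l$. Lemma 2 bounds the divergence between the two remaining alternatives by a quantity tending to zero, uniformly in those choices. The testing argument above gives $\mathbb E\pi_l(P)\ge1/2-o(1)$, where the expectation is over the random law.

Fatou's lemma applied to $1-\pi_l$ yields $\mathbb E[\limsup_l\pi_l(P)]\ge1/2$. Some realization of $P$ therefore has $\limsup_l\pi_l(P)\ge1/2$.

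If $p>2-1/a$, then $\sqrt n\,r_n\to\infty$. Taking $t_n=(r_nn^{-1/2})^{1/2}$ gives the last claim. ∎

**Proof of Proposition 1.** Let $X$ be uniform on $(0,1]$. For $m\ge1$, put $N_m=\lceil\exp(m^p)\rceil$ and define the group label $H_m(x)=\lceil N_mx\rceil$. Let $\mathcal F$ contain each $[0,1]$-valued function that, for some $m$ and some integer $1\le g\le N_m$, has oscillation at most $1/m$ and is constant on each of

$$
\{H_m<g\},\qquad\{H_m=g\},\qquad\{H_m>g\}.
$$

If $m\ge2/\epsilon$, such a function is within $\epsilon/2$ of a constant. Each smaller $m$ requires at most $N_m(C/\epsilon)^3$ balls of radius $\epsilon$. Hence $\mathcal F$ is a fixed class of exponent $p$.

Take $m=\lceil(3\log n)^{1/p}\rceil$. Use (3) with $a=1$, with $m$ equal slots covering $(0,1]$, and with $T_I(x)=\xi_{H_m(x)}$, where the $\xi_g$ are independent uniform signs. Compare this mixture with the law having no slots. Given covariates with distinct group labels, the two sample laws coincide. Their total variation distance is therefore at most $n^2/N_m\le1/n$. Their targets differ by $\kappa/m$.

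Under both alternatives, replace $Y_1=(i-1+t)/m$, with $i$ an integer and $t\in(0,1]$, by

$$
Y_1'=\frac1m\Big(i-1+\frac{H_m(X)-1+t}{N_m}\Big).
$$

Given $X$, this map is strictly increasing. It preserves continuity of the conditional law, the ranks, the target, and the nuisances for $Y_2$. It cannot increase total variation.

Consider a threshold in subinterval $g$ of slot $i$. The new $\gamma_1$ equals $i/m$ on $\{H_m<g\}$ and $(i-1)/m$ on $\{H_m>g\}$. The corresponding values of $\alpha_1$ are $(1-i/m)/2$ and $(1-(i-1)/m)/2$. On $\{H_m=g\}$, each takes one intermediate value, by monotonicity in the threshold. All nuisances thus belong to $\mathcal F$, and the testing argument gives risk at least $c/m$. ∎

## Appendix B. Proofs of the Upper Bounds

Here $\lesssim$ denotes an inequality up to a constant depending only on $(S,a,p,L)$.

### B.1 Interpolation and least squares

We first record the properties of the expansion in Section 4.1.

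We have $|\mathcal Z_j|\lesssim2^j$. For $j\ge1$, Lagrange's formula gives (5) with all points in one closed dyadic interval $I_{jz}$ of length $2^{1-j}$. Each such interval is used by $\nu$ values of $z$, and $c_{jz}$ annihilates polynomials of degree at most $\nu$. For $j=0$, $c_{0z}(g)=g(z)$. Taylor's theorem now gives the constant $C_0$ and the bound

$$
b_j(g)^2\lesssim2^{j(1-2a)}\|g\|_{C^a}^2.\tag{8}
$$

For Lipschitz $g$ and $j\ge1$, we also have $|c_{jz}(g)|\lesssim\int_{I_{jz}}|g'|$. If $g(1)=0$, the same holds for $j=0$ with $I_{0z}=[0,1]$. In that case Cauchy–Schwarz gives

$$
b_j(g)^2\lesssim2^{-j}\|g'\|_{L^2}^2,\qquad j\ge0.\tag{9}
$$

At level $j$, the functions $\varphi_{jz}$ are uniformly bounded and have derivatives $O(2^j)$. Their supports have length $O(2^{-j})$ and bounded overlap. Thus $g_{[j]}=\Pi_jg-\Pi_{j-1}g$ satisfies

$$
\|g_{[j]}\|_{L^2}\lesssim2^{-j/2}b_j(g),\qquad \|g_{[j]}'\|_{L^2}\lesssim2^{j/2}b_j(g).\tag{10}
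$$

For $j\ge1$, $g_{[j]}$ vanishes at $0$ and $1$. For continuous $g$, $\Pi_jg\to g$ uniformly.

Finally, $c_{jz}(\varphi_{kz'})=\mathbf 1\{(j,z)=(k,z')\}$. Indeed, $\Pi_{j-1}$ reproduces $\varphi_{kz'}$ when $k<j$, and $\varphi_{kz'}$ vanishes on $\mathcal N_k\setminus\{z'\}$. The coefficients of a multiscale fit are therefore $\widehat c_{jz}$ for $j\le J$ and zero for $j>J$.

**Proof of Lemma 3.** We claim that

$$
\Big|\int e_{[j]}\,dh_{[k]}\Big|\lesssim2^{-|j-k|/2}b_j(e)b_k(h).
$$

For $k\le j$, this follows from Cauchy–Schwarz and (10). For $k>j$, first integrate by parts. There is no boundary term, because $h_{[k]}$ vanishes at both endpoints.

Summing along each diagonal with Cauchy–Schwarz gives

$$
\Big|\int\Pi_me\,d\Pi_{m'}h\Big|\lesssim|e|_*|h|_*
$$

for all $m,m'$. Let $m'\to\infty$, using integration by parts and the uniform convergence of $\Pi_{m'}h$. Then let $m\to\infty$, using the bounded variation of $h$. ∎

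The next lemma is the standard oracle inequality for a finite class (compare Barron, 1991), with its dependence on the scale of the response made explicit.

**Lemma 4 (Rare responses).** *Let $K\ge1$ and $0<\delta\le1$. Suppose that $|Z|\le K$ and $\mathbb E[|Z|\mid X]\le K\delta$, and put $\mu(X)=\mathbb E[Z\mid X]$. Let $\mathcal G$ be a finite class of functions bounded by $K\delta$. The least-squares estimator over $\mathcal G$, based on $N$ independent observations, satisfies*

$$
\mathbb E\|\widehat f-\mu\|_2^2\le2\min_{f\in\mathcal G}\|f-\mu\|_2^2+\frac{64K^2\delta\log|\mathcal G|}N.
$$

**Proof.** Put $D_f=(Z-f)^2-(Z-\mu)^2=(\mu-f)(2Z-f-\mu)$. Since $|\mu|\le K\delta$ and $\mathbb E[Z^2\mid X]\le K^2\delta$,

$$
PD_f=\|f-\mu\|_2^2,\qquad |D_f|\le8K^2\delta,\qquad PD_f^2\le16K^2\delta\,PD_f.
$$

Let $\lambda=1/(32K^2\delta)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $Pe^{-\lambda D_f}\le e^{-\lambda PD_f/2}$. Writing $P_N$ for the empirical mean, independence and Jensen's inequality yield

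$$
\mathbb E\max_{f\in\mathcal G}\{PD_f/2-P_ND_f\}\le\frac{\log|\mathcal G|}{\lambda N}.
$$

For any fixed $f\in\mathcal G$, we have $P_ND_{\widehat f}\le P_ND_f$. Taking expectations and combining the two inequalities proves the claim. ∎

### B.2 First steps and asymptotic linearity

**Proof of Proposition 2.** The tuning constants satisfy

$$
2^{-j}A\epsilon_j^{-p}/n=\epsilon_j^2,\qquad \epsilon_0=\varepsilon_n,\qquad 2^{-J}\asymp\ell,\qquad \epsilon_J\asymp\ell^a,\qquad \ell^{2a-1}=r_n.
$$

The sequence $\epsilon_j$ decreases geometrically, whereas $2^j\epsilon_j^2$ increases geometrically.

*Step 1: one coefficient.* Consider either multiscale fit, conditioning on the first fold in the case of the representer. Put $g(y,x)=\mathbb E[G(y)\mid X=x]$. Let $g_0$ be the intended function, $\gamma_s$ or $\alpha_s$, and set $u=g-g_0$. Coefficients are taken in $y$ and regarded as functions of $x$.

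The response $Z=c_{jz}(G)$ is bounded. For $j\ge1$, it vanishes unless $Y_s\in I_{jz}$, since otherwise $G$ is constant on $I_{jz}$. The density bound therefore gives $\mathbb E[|Z|\mid X]\lesssim2^{-j}$ for all $j$. The regression function is $c_{jz}(g)$.

By (5) and Assumption 2, some member of $\mathcal G_{jz}$ is uniformly within $C\epsilon_j$ of $c_{jz}(g_0)$. Truncation does not increase this distance, because $|c_{jz}(g_0)|\le C_02^{-j}$. Also, $\log|\mathcal G_{jz}|\le(\nu+2)A\epsilon_j^{-p}$. Lemma 4 with $\delta=2^{-j}$ and the triangle inequality give

$$
\mathbb E\|\widehat c_{jz}-c_{jz}(g_0)\|_2^2\lesssim\epsilon_j^2+\mathbb E\|c_{jz}(u)\|_2^2.\tag{11}
$$

*Step 2: the CCDF.* Here $u=0$. Equations (8) and (11) imply

$$
\mathbb E\,P\big[b_j(\widehat g-g_0)^2\big]\lesssim
\begin{cases}2^j\epsilon_j^2,&j\le J,\\ 2^{j(1-2a)},&j>J.\end{cases}\tag{12}
$$

Summing over $j$ gives

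$$
\mathbb E\,P|\widehat g-g_0|_*^2\lesssim2^J\epsilon_J^2+2^{J(1-2a)}\lesssim r_n.\tag{13}
$$

Equations (10) and (12), with Minkowski's inequality, give

$$
\big(\mathbb E\,P\|\widehat g-g_0\|_{L^2}^2\big)^{1/2}\lesssim\sum_{j\le J}\epsilon_j+\sum_{j>J}2^{-ja}\lesssim\varepsilon_n.\tag{14}
$$

The set of CDFs used in Algorithm 1 is convex. It is compact in the inner-product norm (6), by the Arzelà–Ascoli theorem and the uniform bound $b_j^2\lesssim2^{-j}$. The projection therefore exists, is unique, and is nonexpansive. In particular it is measurable.

Since $\gamma_s(\cdot,x)$ belongs to this set, the expected squared error in (6) remains bounded after projection. Thus (13) and (14) hold for $h_s$. The density bound gives $\|h_s\|_2^2\le L\,P\|h_s(\cdot,X)\|_{L^2}^2$, which proves the claims for the CCDF.

*Step 3: the representer.* Put $\omega=\partial_s\varrho(W,\widehat V)-\partial_s\varrho(W,V)$. With the first fold held fixed,

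$$
u(y,x)=\mathbb E[\omega\,\mathbf 1\{y\le Y_s\}\mid X=x].
$$

This function is Lipschitz in $y$ and vanishes at $y=1$. Its derivative is $-\mathbb E[\omega\mid Y_s=y,X=x]$ times the conditional density of $Y_s$. Jensen's inequality and the bound on the second derivatives of $\varrho$ give

$$
P\|\partial_yu(\cdot,X)\|_{L^2}^2\le L\,P\omega^2\lesssim\sum_{t=1}^S\|h_t\|_2^2.
$$

By (9) and Step 2,

$$
\mathbb E\,P[b_j(u)^2]\lesssim2^{-j}\varepsilon_n^2\le2^j\epsilon_j^2,\qquad j\le J.
$$

Equation (11) therefore yields (12) again. Hence (13) and (14) hold for $e_s$, and the density bound gives $\mathbb E\|e_s\|_2^2\lesssim\varepsilon_n^2$.

*Step 4: the interaction.* Both errors are Lipschitz in $y$. Lemma 3 gives

$$
|\Delta_s(x)|\lesssim|e_s(\cdot,x)|_*\,|h_s(\cdot,x)|_*.
$$

Cauchy–Schwarz now yields $\mathbb E\,P|\Delta_s|\lesssim r_n$. Since $h_s$ is a difference of $L$-Lipschitz CDFs, $|h_s(\cdot,x)|_*\lesssim1$ for all $x$. Thus $\mathbb E\,P\Delta_s^2\lesssim r_n$ as well. ∎

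**Proof of Theorem 3.** Fix one rotation and condition on its two training folds. Fubini's theorem gives

$$
\int\alpha_s(y,X)\,h_s(dy,X)=\mathbb E[\partial_s\varrho(W,V)h_s(Y_s,X)\mid X].
$$

The score decomposition of EG (Section 7.2) therefore takes the form $\widehat q-q=F+\sum_s\Delta_s$, where

$$
F=\varrho(W,\widehat V)-\varrho(W,V)+\sum_s\Big\{e_s-\mathbb E[e_s\mid X]-\mathbb E[\partial_s\varrho(W,V)h_s\mid X]\Big\}.
$$

Here $e_s$ and $h_s$ are evaluated at $(Y_s,X)$. The linear terms cancel in $PF$. Taylor's theorem and conditional Jensen's inequality give

$$
|PF|\lesssim\sum_s\|h_s\|_2^2,\qquad PF^2\lesssim\sum_s\big(\|h_s\|_2^2+\|e_s\|_2^2\big).
$$

Let $P_N$ be the mean over the evaluation fold, which is independent of the training folds and has size $N\asymp n$. By Proposition 2,

$$
\begin{aligned}
\mathbb E|P_N(\widehat q-q)|
&\le\mathbb E|PF|+N^{-1/2}(\mathbb E\,PF^2)^{1/2}+\sum_s\mathbb E\,P|\Delta_s|\\
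&\lesssim\varepsilon_n^2+n^{-1/2}\varepsilon_n+r_n\lesssim r_n.
\end{aligned}
$$

Averaging over the three rotations proves the first bound. The risk bound follows because $\psi_0$ is bounded and has mean zero.

For the variance, put $D_n^2=n^{-1}\sum_i\{\widehat q_i-q(W_i)\}^2$. The same decomposition gives $\mathbb ED_n^2\lesssim r_n$. Let $\sigma_n^2$ be the empirical variance of the bounded variables $q(W_i)$. Then $|\widehat\sigma-\sigma_n|\le D_n$, so

$$
|\widehat\sigma^2-\sigma_n^2|\lesssim D_n+D_n^2.
$$

Also, $\mathbb E|\sigma_n^2-P\psi_0^2|\lesssim n^{-1/2}\le r_n^{1/2}$. This proves the second bound. Asymptotic normality follows from the central limit theorem for uniformly bounded variables and Slutsky's theorem. ∎
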